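# An $L^{3/4}$ Lower Bound for Inexact ADMM with a Tolerance Budget in Constrained Parabolic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Yang, Yang and Yuan proved linear convergence of an inexact alternating direction method of multipliers (ADMM) for constrained parabolic control. They raised the question of how to balance inner accuracy against outer convergence. We study this question in terms of the total number of conjugate gradient (CG) steps and the bound $L$ on the condition number. The method starts from zero, and CG is unpreconditioned and warm-started at the previous iterate. Suppose that the penalties stay within a constant factor of each other, and that the tolerances sum to $O(\sqrt L)$ times the initial residual. We construct one parabolic problem on which every such choice, with penalties from any prescribed compact range, needs $\Omega(L^{3/4})$ steps to reach a fixed accuracy. One such choice attains this bound up to a factor $\log L$, whereas accelerated proximal gradients need only $O(L^{1/2})$ steps. For constant penalties and geometric tolerances of any ratio, we prove the worst-case bound $\Omega(L^{3/4}\log(1/\varepsilon))$ for sufficiently small accuracy $\varepsilon$. For arbitrary stopping rules and penalties within a constant factor of a prescribed value, we prove $\Omega(L^{2/3}\log(1/\varepsilon))$ when $\varepsilon\le L^{-2}$.

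## 1. Introduction

The cost of an algorithm for parabolic optimal control is largely the cost of its state and adjoint solves. In a splitting method these solves occur in an inner loop, so the outer convergence rate describes only part of the work.

We consider the problem studied in [12]:

$$
\min_{u\in\mathcal C}\ \frac{\gamma_d}{2}\|y-y_d\|_{L^2(Q)}^2+\frac12\|u\|_{L^2(G)}^2+\gamma_s\|u\|_{L^1(G)}, \tag{1.1}
$$

where $Q=\Omega\times(0,T)$, $G=\Omega_{\rm sub}\times(0,T)$, $\mathcal C=\{u:a\le u\le b\}$, and

$$
\partial_ty-\nu\Delta y+a_0y=\chi_Gu\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0 . \tag{1.2}
$$

Here $\Omega_{\rm sub}\subset\Omega$ is open, $\gamma_d,\nu>0$ and $\gamma_s\ge0$ are constants, and $a_0\in L^\infty(Q)$ is positive. The Hessian of the smooth part of (1.1) has its spectrum in an interval $[1,L]$. Each application of it costs one state solve and one adjoint solve.

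The outer iteration of ADMM is well understood. With exact subproblem solves, the best constant penalty is $\sqrt L$, and the worst-case contraction factor is then $1-\Theta(L^{-1/2})$ [7, 11]. Inexact solves with summable errors go back to Eckstein and Bertsekas [4], and a general rate analysis appears in [6]. For parabolic control, Glowinski, Song, Yuan and Yue [8] combined ADMM with CG under a relative error test. Song, Yang, Yang and Yuan [12] use absolute tolerances and varying penalties. They prove convergence for summable tolerances and a linear rate for geometric ones. Their Remark 2 leaves open how to choose the tolerances so that the total work is small.

Less is known about that total. For inexact proximal gradient methods, Machart, Anthoine and Baldassarre [9] optimize the inner effort against an upper bound on the error. General oracle lower bounds [3, 10] have order $\sqrt L\log(1/\varepsilon)$, and accelerated proximal gradients attain this order for (1.1) [2, Theorem 10.42]. Such bounds therefore cannot detect a loss caused by nesting CG inside ADMM.

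Multiplying $L^{1/2}$ outer iterations by $L^{1/4}$ inner steps suggests the exponent $3/4$, but this product is only an upper estimate. Warm starts can make individual solves cheap, and a schedule may mix a few accurate solves with many crude ones. We account for both effects by charging the inner steps over the whole run. This gives an $L^{3/4}$ lower bound under quantitative forms of the two assumptions of [12]. We are not aware of an earlier lower bound above the exponent $1/2$ for the total work of their method.

Section 2 fixes the algorithm and its cost. Section 3 proves the lower bound and a nearly matching upper bound. Section 4 treats tolerances that exceed the budget, and Section 5 concludes.

## 2. Algorithmic framework

Write the control-to-state map as $S(u)=\bar Su+S(0)$, and put

$$
H=I+\gamma_d\bar S^*\bar S,\qquad f=\gamma_d\bar S^*(y_d-S(0)),\qquad R=\gamma_s\|\cdot\|_1+I_{\mathcal C}.
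$$

Up to a constant, (1.1) is

$$
\min_u\ \tfrac12\langle Hu,u\rangle-\langle f,u\rangle+R(u). \tag{2.1}
$$

Its solution is $z^*$, and its multiplier is $\lambda^*=Hz^*-f$. Let $\mathcal P(L)$ be the class of problems (1.1) with $\|H\|\le L$, $a\le0\le b$ and $f\ne0$.

As in the experiments of [12], we start from $u^0=z^0=\lambda^0=0$. Given a penalty $\beta_k>0$, define

$$
\sigma_k(u)=(H+\beta_k)u-f-\beta_kz^k-\lambda^k,\qquad g_k=\sigma_k(u^k).
$$

The initial residual is thus $g_0=-f$. A *run* consists of iterations $k=0,\dots,N-1$ of the form

$$
\begin{aligned}
u^{k+1}&=u^k-p_k(H+\beta_k)g_k,\\
z^{k+1}&=\operatorname{prox}_{R/\beta_k}(u^{k+1}-\lambda^k/\beta_k),\\
\lambda^{k+1}&=\lambda^k-\beta_k(u^{k+1}-z^{k+1}),
\end{aligned} \tag{2.2}
$$

where the polynomial $p_k$ is given by

$$
r_k(t):=1-tp_k(t)=\prod_{i=1}^{m_k}\Big(1-\frac t{\tau_{k,i}}\Big),\qquad m_k\ge1,\quad \tau_{k,i}\in[1+\beta_k,L+\beta_k]. \tag{2.3}
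$$

The accepted residual is $\sigma_k^+:=\sigma_k(u^{k+1})=r_k(H+\beta_k)g_k$. The *work* of the run is $W=\sum_{k<N}m_k$. The run is *$\varepsilon$-accurate* if $\|z^N-z^*\|\le\varepsilon\|f\|$.

In a *CG run*, $u^{k+1}$ is the $m_k$-th CG iterate for $\sigma_k(u)=0$, started at $u^k$. Then (2.3) holds with the Ritz values as roots. If CG terminates early, the remaining roots are arbitrary. A CG run is *stopped by* $\{\theta_k\}$ if its inner residuals satisfy

$$
\|\sigma_k^{(m_k)}\|\le\theta_k\le\|\sigma_k^{(j)}\|\qquad(1\le j<m_k).
$$

This is the algorithm of [12], with ties resolved in either way.

**Remark 1.** General runs also include the minimal residual and Chebyshev inner iterations. Their penalties, degrees and roots may depend on the problem in any way, even on its solution.

## 3. Complexity analysis

We first reduce the question to an explicit model problem. We then prove two estimates for that problem and combine them.

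### 3.1 Preliminaries

All penalties lie in a compact interval $\mathcal I\subset(0,\infty)$, which is arbitrary and may depend on $L$. The hard parabolic problems depend on $\mathcal I$, but the constants in our bounds do not. We assume throughout that $L$ exceeds a large absolute constant.

**Assumption 1.** For some $\Gamma\ge1$, $\ \max_k\beta_k\le\Gamma\min_k\beta_k$.

**Assumption 2.** For some $\Lambda\ge1$, $\ \sum_{k<N}\|\sigma_k^+\|\le\Lambda\sqrt L\,\|f\|$.

Assumption 1 of [12] implies ours with $\Gamma=\prod_k(1+\eta_k)$. Our Assumption 2 holds whenever $\sum_k\theta_k\le\Lambda\sqrt L\|f\|$, so it attaches a scale to summability. The schedules $\theta_0/2^k$ and $\theta_0/k^3$ of [12], with $\theta_0=\|f\|/2$, sum to less than $2\|f\|$.

To explain the scale, note that $0\in\partial R(0)$ and $f-Hz^*\in\partial R(z^*)$. Monotonicity gives $\langle Hz^*,z^*\rangle\le\langle f,z^*\rangle$, and hence

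$$
\|z^*\|\le\|f\|,\qquad \|\lambda^*\|\le2\sqrt L\,\|f\|. \tag{3.1}
$$

Assumption 2 therefore lets the inner errors add up to any fixed multiple of the initial multiplier error.

Set $\varphi=L^{-1/2}$ and $\omega=(1-1/L)^{1/2}$. We use the orthonormal basis

$$
\mathbf n_0=(1,0,0),\qquad \mathbf n_1=(0,\omega,-\varphi),\qquad \mathbf e=(0,\varphi,\omega).
$$

A *model problem* is (2.1) on $\mathcal V=\mathbb R^3\oplus L^2(2,3)$, with variable $u=(\xi,x,w,\zeta)$, any $f\ne0$, and

$$
H=\big(I+(L-1)\mathbf e\mathbf e^\top\big)\oplus h,\qquad R(u)=I_{\{w=0\}}+\gamma_s\|\zeta\|_1 .
$$

Here $h:(2,3)\to[2,L]$ is measurable and acts by multiplication. Runs on a model problem are defined by (2.2)–(2.3).

**Proposition 1.** *Consider a class of runs specified by any of the following conditions: $\varepsilon$-accuracy; Assumption 1; Assumption 2; closed bounds on the penalties; being a CG run; being stopped by $\{\vartheta_k\|f\|\}$ for given numbers $\vartheta_k$.*

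*If every run in the class has $W\ge W_0$ on some model problem, then the same holds on some problem in $\mathcal P(L)$ with $\Omega=(0,3)$, $T=1$ and $y_0=0$.*

*Proof.* We construct problems $(H_n,f_n,R_n)$ in $\mathcal P(L)$ and linear isometries $E_n$ of $\mathcal V$ into their control spaces. For all $v\in\mathcal V$ and $\beta>0$, they will satisfy, in norm,

$$
H_nE_nv-E_nHv\to0,\quad \operatorname{prox}_{R_n/\beta}E_nv-E_n\operatorname{prox}_{R/\beta}v\to0,\quad f_n-E_nf\to0 . \tag{3.2}
$$

*Step 1: the control region and the box.* For small $\eta>0$, let $I_1=(0,\eta^2)$ and $I_2=(\eta,\eta')$, where $\eta'$ is determined by

$$
\int_{I_2}s^2\,ds=(L-1)\int_{I_1}s^2\,ds .
$$

Then $|I_2|=O(\eta^4)$ for fixed $L$. Take $\Omega_{\rm sub}=I_1\cup I_2\cup(2,3)$ and $-a=b=\eta^{-3/2}$, and keep $\gamma_s$.

Let $E$ be the identity on $L^2(2,3)$. Let it send the three coordinate vectors of $\mathbb R^3$ to the normalized functions

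$$
s\,\operatorname{sign}(s-2^{-1/3}\eta^2)\chi_{I_1},\qquad s\chi_{I_1},\qquad s\chi_{I_2}.
$$

All images are constant in time. Then $E$ is an isometry, and $E\mathbf e$ is the normalized function $s\chi_{I_1\cup I_2}$.

The proximal map of (1.1) is soft-thresholding followed by clipping to $[a,b]$. On $I_1$ we have $|Ev|=O(\eta^{-1})$, so clipping is inactive, and thresholding changes $Ev$ by $O(\eta)$ in norm. On $I_2$ the result has norm at most $b|I_2|^{1/2}=O(\eta^{1/2})$. On $(2,3)$ the effect of clipping vanishes by dominated convergence. This gives the second limit in (3.2) as $\eta\to0$.

*Step 2: the elliptic operator.* Let $\mathcal A_1=-\partial_s^2+1$ on $(0,1)$, with Dirichlet conditions. Its Green function is

$$
\mathcal G(s',s)=\frac{\sinh(\min(s,s'))\,\sinh(1-\max(s,s'))}{\sinh 1}.
$$

As $s\to0$, $\mathcal G(\cdot,s)/s$ converges in $L^2$ to $\mathcal G_0=\sinh(1-\cdot)/\sinh1$. Choose $\gamma$ so that

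$$
\gamma\|\mathcal G_0\|^2\int_{I_1\cup I_2}s^2\,ds=L-1 .
$$

On $I_1\cup I_2$, the kernel of $\gamma\mathcal A_1^{-2}$ is $\gamma ss'(\|\mathcal G_0\|^2+o(1))$, uniformly. Its compression to this set therefore differs from $(L-1)(E\mathbf e)(E\mathbf e)^*$ by $o(1)$ in operator norm.

Let $\mathcal A_3=-\partial_s^2+\sqrt{\gamma/(h-1)}$ on $(2,3)$, again with Dirichlet conditions. Then $\|\sqrt\gamma\mathcal A_3^{-1}\|\le\sqrt{L-1}$. Since $\gamma\to\infty$, every $v\in C_c^\infty(2,3)$ satisfies

$$
\sqrt\gamma\,\mathcal A_3^{-1}\big(v/\sqrt{h-1}\big)=v+\mathcal A_3^{-1}v''\to v .
$$

Thus $\sqrt\gamma\mathcal A_3^{-1}\to\sqrt{h-1}$ and $\gamma\mathcal A_3^{-2}\to h-1$ strongly.

Now let $\mathcal A=-\partial_s^2+V$ be the Dirichlet operator on $(0,3)$ with these two potentials on the outer intervals and a constant $K$ on $(1,2)$. For fixed $\eta$,

$$
\mathcal A^{-1}\to\mathcal A_1^{-1}\oplus0\oplus\mathcal A_3^{-1}\quad\text{in operator norm as }K\to\infty .
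$$

Indeed, for weakly convergent right-hand sides, the solutions $y_K$ are bounded in $H_0^1$, and $K\int_1^2y_K^2$ is bounded. Every weak limit vanishes on $[1,2]$ and solves the two outer Dirichlet problems. Compactness of $H_0^1\subset L^2$ gives the claim.

*Step 3: the parabolic problem.* Set $a_0=\nu V$ and $\gamma_d=\nu^2\gamma$. On an eigenspace of $\mathcal A$ with eigenvalue $\mu$, the operator $\nu(\partial_t+\nu\mathcal A)^{-1}$ is convolution with $\nu e^{-\nu\mu t}$. It has norm at most $1/\mu$. Both it and its adjoint converge strongly to $1/\mu$ as $\nu\to\infty$. Hence $\gamma_d\bar S^*\bar S$ converges strongly to the compression of $\gamma\mathcal A^{-2}$ to $\Omega_{\rm sub}$, and its norm is at most the norm of that compression.

Choose $\eta$, then $K$, then $\nu$, so that the first difference in (3.2) is at most $1/n$ on the first $n$ members of a dense sequence in $\mathcal V$. We can also require $\eta\le1/n$ and $\|H_n\|\le L+1/n$. Multiplying $\gamma_d$ by a factor tending to one gives $\|H_n\|\le L$. Finally, $\bar S$ is injective, so $\bar S^*$ has dense range. We can therefore choose $y_d$ to obtain the last limit in (3.2).

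*Step 4: passage to the limit.* The solution $z_n^*$ is the fixed point of the $(1-1/L)$-contraction

$$
z\mapsto\operatorname{prox}_{R_n/L}\big(z-(H_nz-f_n)/L\big).
$$

So (3.2) gives $z_n^*-E_nz^*\to0$.

Suppose that each of these problems has a run in the class with $W<W_0$. Pass to a subsequence on which $N$ and all $m_k$ are constant, and all penalties and roots converge. For CG runs, include the roots of the intermediate residual polynomials. The limits define a run on the model problem.

Soft-thresholding is Lipschitz in the threshold. Thus (3.2) and induction show that each iterate and residual differs by $o(1)$ from the image under $E_n$ of its model counterpart. All the listed inequalities pass to the limit. So do the relations

$$
\langle\sigma_k^{(j)},(H+\beta_k)^ig_k\rangle=0\qquad(0\le i<j),
$$

which characterize CG. The limiting run belongs to the class and has $W<W_0$, a contradiction. ∎

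### 3.2 Properties of the principal model

The *principal model* has

$$
\gamma_s=0,\qquad h(s)=\frac{L+2}2+\frac{L-2}2\cos\pi s,\qquad f=(\mathbf n_0+\mathbf n_1)\oplus1 .
$$

Then $\|f\|=\sqrt3$. Since $(L-1)\varphi^2=\omega^2$, the solution and multiplier are $z^*=(1,x^*,0,1/h)$ and $\lambda^*=(0,0,\mu^*,0)$, where

$$
x^*=\frac{\omega}{1+\omega^2},\qquad \mu^*=\frac{\omega^4\sqrt L}{1+\omega^2}+\varphi\ge\frac{\sqrt L}3 . \tag{3.3}
$$

Write $u^k=(\xi_k,x_k,w_k,\zeta_k)$. Every run satisfies

$$
z^k=(\xi_k,x_k,0,\zeta_k),\qquad \lambda^k=(0,0,\mu_k,0),\qquad \mu_{k+1}=\mu_k-\beta_kw_{k+1}.
$$

Define

$$
\alpha_k=p_k(1+\beta_k)\in\Big(0,\frac1{1+\beta_k}\Big],\qquad A=\sum_{k<N}\alpha_k,\qquad B=1+\min_k\beta_k .
$$

The number $\alpha_k$ is the step length of the $k$-th inner solve on the eigenspace $H=1$. In particular,

$$
1-\xi_k=\prod_{i<k}(1-\alpha_i). \tag{3.4}
$$

The first lemma shows that each unit of $A$ costs at least a constant times $\sqrt{BL}$ inner steps, however those steps are distributed.

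**Lemma 1.** *If a run on the principal model has $\|z^N-z^*\|\le1$ and $BA\ge8\log L$, then*

$$
W\ge\tfrac1{16}A\sqrt{BL}. \tag{3.5}
$$

*In particular, if $B\ge16$ and $\varepsilon\le L^{-2}$, every $\varepsilon$-accurate run satisfies*

$$
W\ge\tfrac1{64}\sqrt{BL}\,\log(1/\varepsilon). \tag{3.6}
$$

*Proof.* Put $P(t)=\prod_{k<N}\big(1-tp_k(t+\beta_k)\big)$. This polynomial has degree $W$, and $\zeta_N-1/h=-P(h)/h$. Hence $\|P(h)\|\le L$.

Expand $P$ in the Chebyshev polynomials of $[2,L]$, with coefficients $c_j$. Since $P(h(s))=\sum_jc_j\cos j\pi s$, we have $\sum_jc_j^2\le2L^2$.

We compare two estimates at the point $-B$, which lies outside the spectrum. Because

$$
\operatorname{arcosh}\Big(1+\frac{2(B+2)}{L-2}\Big)\le2\sqrt{\frac{B+2}{L-2}}\le\eta:=4\sqrt{B/L},
$$

the $j$-th Chebyshev polynomial has modulus at most $e^{j\eta}$ there. Cauchy–Schwarz gives

$$
P(-B)^2\le\frac{2L^2e^{2W\eta}}{1-e^{-2\eta}}\le L^4e^{2W\eta}.
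$$

On $(-\infty,1+\beta_k]$, the polynomial $r_k$ is a product of nonnegative decreasing affine functions, so it is convex. Thus $p_k(t)=(r_k(0)-r_k(t))/t$ is nonincreasing there, and $p_k(\beta_k-B)\ge\alpha_k$. Since $B\alpha_k\le1$,

$$
P(-B)\ge\prod_{k<N}(1+B\alpha_k)\ge e^{BA/2}.
$$

Consequently $BA/2\le4W\sqrt{B/L}+2\log L$, which proves (3.5).

If $B\ge16$, then $\alpha_k\le1/2$, and (3.4) gives $e^{-2A}\le2\varepsilon$. Hence $A\ge\frac14\log(1/\varepsilon)$ and $BA\ge8\log L$. Now (3.6) follows from (3.5). ∎

Lemma 1 favors small penalties. A small penalty, however, makes the multiplier move slowly, and the inner solver must follow it throughout that motion. The next lemma shows that this forces $A$ to be large.

**Lemma 2.** *Under Assumptions 1 and 2, every $\frac1{20}$-accurate run on the principal model satisfies*

$$
A\ge\max\Big\{\frac12,\ \frac{\sqrt L}{2160\,\Lambda^2\Gamma B}\Big\}.
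$$

*Proof.* By (3.4), $A\ge\xi_N\ge1-\sqrt3/20>1/2$. Put $\bar B=\Gamma B$, so that $1+\beta_k\le\bar B$. We may assume $\Lambda^2\bar B\le\sqrt L$, since otherwise the first bound implies the second. Assumption 2 gives $\sum_k\|\sigma_k^+\|\le2\Lambda\sqrt L$.

Define

$$
X_k=\langle u^k,\mathbf n_1\rangle,\quad Y_k=\langle u^k,\mathbf e\rangle,\quad F_k=\varphi(\mu_k-\beta_kw_k),\quad Z_k=\xi_k-X_k,\quad \ell_k=F_k-Z_k .
$$

All five quantities vanish at $k=0$. We have $\langle g_k,\mathbf n_0\rangle=\xi_k-1$ and $\langle g_k,\mathbf n_1\rangle=X_k-1+F_k$. Thus $\ell_k=\langle g_k,\mathbf n_1-\mathbf n_0\rangle$, and

$$
Z_{k+1}=(1-\alpha_k)Z_k+\alpha_kF_k,\qquad \big(1-(1+\beta_k)\alpha_k\big)|\ell_k|\le\sqrt2\,\|\sigma_k^+\| . \tag{3.7}
$$

The component of $\sigma_k^+$ along $\mathbf e$ gives

$$
(L+\beta_k)Y_{k+1}=\beta_kY_k+\omega\sqrt L\,F_k+\langle\sigma_k^+,\mathbf e\rangle . \tag{3.8}
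$$

Let $n<N$ be the first index with $|F_n|\ge1/3$, and put $n=N$ if there is none. Induction in (3.7) and (3.8) shows, for $k\le n$, that

$$
|Z_k|\le\tfrac13,\qquad |X_k|\le\tfrac43,\qquad |Y_k|\le\tfrac73\Lambda\varphi .
$$

Since $w_k=-\varphi X_k+\omega Y_k$, it follows that $|w_k|\le4\Lambda\varphi$ for $k\le n$.

If $n=N$, then accuracy, (3.3) and $\Lambda\le L^{1/4}$ give the contradiction

$$
Z_N=\xi_N-\omega x_N+\varphi w_N\ge\frac12-\frac{\sqrt6}{20}-\frac{4\Lambda}L>\frac13 .
$$

Hence $n<N$. Moreover, for $k<n$,

$$
|F_{k+1}-F_k|=\varphi\,\big|\beta_kw_k-(\beta_k+\beta_{k+1})w_{k+1}\big|\le v:=\frac{12\Lambda\bar B}L .
$$

We have $\ell_{k+1}=(1-\alpha_k)\ell_k+F_{k+1}-F_k$. The inequality $s^2-t^2\le2s(s-t)$ therefore yields

$$
\ell_{k+1}^2\le(1-\alpha_k)\ell_k^2+2v|\ell_{k+1}|\qquad(k<n).
$$

After summation,

$$
\ell_n^2+\sum_{k<n}\alpha_k\ell_k^2\le2v\sum_{k\le n}|\ell_k| . \tag{3.9}
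$$

Put $D=|\ell_n|+\sum_{k<n}\alpha_k|\ell_k|$. Since $Z_n=\sum_{k<n}\alpha_k\ell_k$, we have $D\ge|F_n|\ge1/3$. The second relation in (3.7) gives

$$
\sum_{k\le n}|\ell_k|\le3\Lambda\sqrt L+\bar BD .
$$

Cauchy–Schwarz and (3.9) now imply

$$
D^2\le2(1+A)\,v\,(3\Lambda\sqrt L+\bar BD).
$$

Divide by $D^2$, and use $D\ge1/3$, $\bar B\le\sqrt L$ and $1+A\le3A$. This gives

$$
1\le180\,Av\Lambda\sqrt L=\frac{2160\,A\Lambda^2\bar B}{\sqrt L},
$$

as required. ∎

### 3.3 Complexity of the inexact framework

The two lemmas combine into a bound that does not depend on the size of the penalty.

**Theorem 1.** *Fix $\Gamma,\Lambda\ge1$, and let $L$ be sufficiently large in terms of them. There is a problem in $\mathcal P(L)$ on which every $\frac1{20}$-accurate run with penalties in $\mathcal I$ that satisfies Assumptions 1 and 2 has*

$$
W\ge\frac{L^{3/4}}{1100\,\Lambda\sqrt\Gamma}.
$$

*Proof.* On the principal model, Lemma 2 gives

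$$
BA\ge\frac{\sqrt L}{2160\Lambda^2\Gamma}\ge8\log L,\qquad BA^2\ge\frac{\sqrt L}{4320\Lambda^2\Gamma}.
$$

By Lemma 1, $W\ge\frac1{16}\sqrt{L\cdot BA^2}$. Since $16\sqrt{4320}<1100$, Proposition 1 completes the proof. ∎

The same problem is hard for all these runs, so tuning the parameters to the instance does not help. The following upper bound is a direct combination of the Douglas–Rachford contraction estimate of [7] with the classical CG estimate.

**Theorem 2.** *Let $\beta_k=\sqrt L$ and $\theta_k=\frac32\|f\|q^k$, where $q=1-\delta$ and $\delta=1/(2+2\sqrt L)$. On every problem in $\mathcal P(L)$, a CG run stopped by $\{\theta_k\}$ satisfies Assumptions 1 and 2 with $\Gamma=1$ and $\Lambda=6$. For $0<\varepsilon<1$, it becomes $\varepsilon$-accurate with*

$$
W=O\big(L^{3/4}\log L\,\log(2/\varepsilon)\big).
$$

*Proof.* Assumption 2 holds because $\theta_0/\delta\le6\sqrt L\|f\|$. Put $\beta=\sqrt L$, $M=\beta(H+\beta)^{-1}$ and $v^k=\beta z^k-\lambda^k$. The map $\mathcal R(v)=2\beta\operatorname{prox}_{R/\beta}(v/\beta)-v$ is nonexpansive. From (2.2),

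$$
z^k=\operatorname{prox}_{R/\beta}(v^k/\beta),\qquad v^{k+1}=\tfrac12v^k+(M-\tfrac12)\mathcal R(v^k)+M(f+\sigma_k^+).
$$

The point $v^*=\beta z^*-\lambda^*$ is fixed by this recursion when $\sigma_k^+=0$. Since $\|M\|\le1$ and $\|M-\frac12\|\le\frac12-2\delta$,

$$
\|v^{k+1}-v^*\|\le(1-2\delta)\|v^k-v^*\|+\theta_k .
$$

Using (3.1), induction gives $\|v^k-v^*\|\le6\sqrt L\|f\|q^k$. Thus $\|z^k-z^*\|\le6\|f\|q^k$, and $\lceil4\sqrt L\log(6/\varepsilon)\rceil$ outer iterations suffice.

For $k\ge1$ we have $g_k=\sigma_{k-1}^+-\mathcal R(v^k)+\mathcal R(v^{k-1})$. Hence $\|g_k\|\le12\sqrt L\,\theta_k$, which also holds for $k=0$. The condition number of $H+\beta$ is at most $\sqrt L$, so CG satisfies

$$
\|\sigma_k^{(j)}\|\le2L^{1/4}\exp(-2jL^{-1/4})\,\|g_k\| .
$$

Therefore $m_k=O(L^{1/4}\log L)$. ∎

**Remark 2.** Like the rate estimate of [12], these results measure a problem by $L$ alone. The hard problems have large coefficients that depend on $L$. We make no claim about one fixed state equation as $\gamma_d\to\infty$, where CG can exploit eigenvalue decay.

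## 4. Tolerances beyond the budget

We now drop Assumption 2. For arbitrary stopping rules we obtain the exponent $2/3$. For the geometric tolerances of [12, Theorem 3], with a constant penalty, we recover $3/4$.

### 4.1 Arbitrary stopping rules

**Theorem 3.** *Let $\Gamma\ge1$ and $0<\varepsilon\le L^{-2}$. There are two problems in $\mathcal P(L)$ with the following property. For every interval $[\beta,\Gamma\beta]\subset\mathcal I$, on one of the two problems every $\varepsilon$-accurate CG run with penalties in that interval has*

$$
W\ge\frac{L^{2/3}}{64\,\Gamma}\log(1/\varepsilon).
$$

*Proof.* If $\beta\ge L^{1/3}$, apply (3.6) to the principal model.

Otherwise all penalties are at most $\Gamma L^{1/3}$. Take the model problem with $h\equiv L$, $f=0\oplus1$ and $\gamma_s=1-2L\varepsilon$. Its solution is $0\oplus2\varepsilon$. All iterates are multiples of $f$, which we identify with scalars. Every CG solve is exact, because $f$ is an eigenvector of $H$.

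As long as the $z$-iterates vanish, (2.2) gives

$$
1+\lambda^k=\prod_{i<k}\frac L{L+\beta_i}.
$$

Soft-thresholding continues to return zero as long as the updated product is at least $1-\gamma_s=2L\varepsilon$. An $\varepsilon$-accurate run has $z^N\ne0$, so

$$
\frac{N\Gamma L^{1/3}}L\ge\log\frac1{2L\varepsilon}\ge\frac14\log\frac1\varepsilon .
$$

Since $W\ge N$, the bound follows on this model.

Apply Proposition 1 to the first model with the condition $\min_k\beta_k\ge L^{1/3}$, and to the second with $\max_k\beta_k\le\Gamma L^{1/3}$. ∎

### 4.2 Geometric tolerances

In this subsection we consider CG runs with

$$
\beta_k=\beta,\qquad\text{stopped by}\quad\theta_k=\tfrac32\|f\|q^k,\qquad 0<q<1 . \tag{4.1}
$$

Thus $B=1+\beta$. We treat fast and slow decay of the tolerances separately.

**Lemma 3.** *Suppose that $B\le\sqrt L/10$ and $1-q\ge10/\sqrt L$. For sufficiently small $\varepsilon$, every $\varepsilon$-accurate run (4.1) on the principal model has*

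$$
W\ge c\,(L/B)^{3/2}\log(1/\varepsilon),
$$

*where $c>0$ is absolute.*

*Proof.* Work in the $(x,w)$-plane. Put $M=\beta(H+\beta)^{-1}$ and $v^k=(\beta(x_k-x^*),\ \mu_k-\mu^*)$. On this plane $(H+\beta)(u^{k+1}-z^*)=v^k+\sigma_k^+$, and therefore

$$
v^{k+1}=\begin{pmatrix}M_{11}&-t\\ t&1-M_{22}\end{pmatrix}v^k+\operatorname{diag}(1,-1)M\sigma_k^+,\qquad t=-M_{12}. \tag{4.2}
$$

Continue this recursion with $\sigma_k^+=0$ for $k\ge N$. The eigendecomposition of $M$ gives

$$
0<t<\varphi,\qquad M_{22}\le B/L,\qquad 1-\operatorname{tr}M\ge1/(2B).
$$

Let $\kappa\in(0,1)$ solve $\kappa+1/\kappa=(1-\operatorname{tr}M)/t$. Then $\kappa\le4B\varphi\le2/5$. The matrix in (4.2) has the eigenvalues

$$
\rho=1-M_{22}-\kappa t\in[1-5B/L,\,1),\qquad \rho'=M_{11}+\kappa t\in(0,\rho).
$$

Its left and right eigenvectors for $\rho$ are $(\kappa,1)$ and $(-\kappa,1)$.

Set $d_k=\kappa v_1^k+v_2^k$. By (3.3), $|d_0|\ge\sqrt L/3$, while $|d_{k+1}-\rho d_k|\le3q^k$. Moreover,

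$$
\sum_{k\ge0}\frac{3q^k}{\rho^{k+1}}=\frac3{\rho-q}\le\frac{6\sqrt L}{19}<\frac{\sqrt L}3 .
$$

So $\rho^{-k}d_k$ has a limit that is bounded away from zero. Fix $\bar\rho$ with $\max(q,\rho')<\bar\rho<\rho$. Then

$$
v^k=C\rho^k(-\kappa,1)+O(\bar\rho^k).
$$

The implied constant and the positive lower bound on $|C|$ depend only on $L,\beta,q$.

Since $X_{k+1}-\omega x^*=B^{-1}\langle v^k+\sigma_k^+,(\omega,-\varphi)\rangle$, both $|x_k-x^*|$ and $|X_{k+1}-X_k|$ are at least a constant times $\rho^k$ for large $k$. On the other hand, $X_{k+1}-X_k=-\alpha_k\langle g_k,\mathbf n_1\rangle$ and $\alpha_k\le1$, so

$$
(1-B\alpha_k)\,|X_{k+1}-X_k|\le|\langle\sigma_k^+,\mathbf n_1\rangle|\le\theta_k .
$$

As $q<\rho$, we obtain $\alpha_k\ge1/(2B)$ for all $k\ge k_0(L,\beta,q)$.

By (3.4), $1-\xi_N\ge(1-1/B)^N$, so small $\varepsilon$ forces $N\ge2k_0$. The lower bound on $|x_N-x^*|$ then gives $N\ge\frac L{11B}\log(1/\varepsilon)$ for small $\varepsilon$. Also $A\ge N/(4B)$. Lemma 1 completes the proof. ∎

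For slowly decaying tolerances, we construct a run in which every inner solve repeats the previous one up to scaling and signs. This adapts the two-cycles of steepest descent and restarted CG studied by Akaike [1] and Forsythe [5]. Here we must also accommodate the penalty and prevent the stopping test from being met early.

**Lemma 4.** *There is an absolute $c_1\in(0,1/10]$ with the following property. If $B\le c_1\sqrt L$ and $1-q\le10/\sqrt L$, then on some model problem every $\varepsilon$-accurate run (4.1) has*

$$
W\ge\frac{L^{3/4}}{4096}\log\frac1{L\varepsilon}.
$$

*Proof.* Put

$$
\delta=\log(1/q),\qquad m=\max\{1,\lfloor\sqrt{\delta L}/8\rfloor\},\qquad \eta=Bm^2/L .
$$

Then $\delta\le11/\sqrt L$, $\ \delta L/256\le m^2\le\sqrt L$, and $\eta\le c_1$. All implied constants below are absolute.

*Step 1: a Jacobi matrix.* Let $\Delta$ be the graph Laplacian of the path on $\{0,\dots,m\}$. Put $D=\operatorname{diag}(2,1,\dots,1,2)$ and $J=D^{-1}\Delta D^{-1}$. The eigenvalues of $J$ are $0=t_0<\dots<t_m\le4$.

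Let $\pi_i$ be the spectral weights of the coordinate vector $e_0$. Let $P_j$ be the orthonormal polynomials for these weights, with signs fixed by $P_j(J)e_0=e_j$. The null vector $D\mathbf 1$ shows that

$$
P_j(0)=\tfrac12\quad(0<j<m),\qquad P_m(0)=1 .
$$

The zeros of $P_j$ are the eigenvalues of the leading $j\times j$ block $J_j$. Reflection symmetry of $J$ gives $|P_m(t_i)|=1$, and interlacing then gives $P_m(t_i)=(-1)^i$. Furthermore,

$$
\operatorname{tr}J_j^{-1}=\sum_{i<j}D_{ii}^2\,(j-i)\in[j^2/2,\ 4j^2].
$$

Factoring $P_j$ and using interlacing again, we obtain

$$
1+\frac{j^2t}2\le\frac{P_j(-t)}{P_j(0)}\le e^{4j^2t}\quad(t\ge0),\qquad \sum_{i=1}^m\frac1{t_i}\le4m^2 . \tag{4.3}
$$

*Step 2: the decay factor.* For $h_0\in[2,128]$, set $q_*=1/P_m(-8h_0/L)$. At $h_0=128$, (4.3) gives $1/q_*\ge1+2\delta\ge1/q$. If $m=1$, keep this value of $h_0$.

If $m\ge2$, then at $h_0=2$ we have $1/q_*\le e^{64m^2/L}\le1/q$. In this case choose $h_0$ so that $q_*=q$. In both cases,

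$$
q_*\le q,\qquad \log(1/q_*)\le4096\,m^2/L . \tag{4.4}
$$

Define $h_i=h_0+Lt_i/8\in[2,L]$ and the polynomials

$$
\psi(t)=q_*P_m\big(8(t-h_0)/L\big),\qquad r(t+\beta)=\frac{(t+\beta)\psi(t)-\beta}{t}.
$$

Since $\psi(0)=1$, $r$ is a polynomial of degree $m$, and $r(0)=1$. Also $\psi(h_i)=(-1)^iq_*$, and

$$
r(h_i+\beta)=\psi(h_i)(1+\epsilon_i),\qquad \epsilon_i=\frac\beta{h_i}\Big(1-\frac1{\psi(h_i)}\Big).
$$

By (4.4), $|\epsilon_0|=O(\eta)$. For $i\ge1$ we have $|\epsilon_i|=O(\beta/(Lt_i))$. Thus (4.3) gives $\sum_i|\epsilon_i|=O(\eta)$.

*Step 3: the problem.* For small $c_1$, the weights $\pi_i'=\pi_i/(1+\epsilon_i)$ are positive. Take $\gamma_s=0$, and let $h=h_i$ on the $i$-th of $m+1$ equal subintervals of $(2,3)$. Let $f$ have squared norm $\pi_i'$ on that subinterval and no component in $\mathbb R^3$.

Because $\pi_i'\,r(h_i+\beta)=q_*\pi_iP_m(t_i)$, the polynomial $r$ is orthogonal to all polynomials of degree less than $m$ for the weights $\pi'$. It is therefore the $m$-th CG residual polynomial of the first inner solve. Both $\|f\|$ and $\|\sigma_0^{(m)}\|$ equal $1+O(\eta)$.

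With the weights $\pi$ in place of $\pi'$, the earlier CG residual norms would be

$$
\frac1{P_j(-8(h_0+\beta)/L)}=2e^{O(\eta)}\qquad(0<j<m).
$$

To compare the two sets of weights, we use the determinant formulas for orthogonal polynomials [13, §2.2]. They express the squared $j$-th residual norm as $\mathcal D_j\mathcal D_{j+1}/\widetilde{\mathcal D}_j^{\,2}$, where

$$
\mathcal D_j=\sum_{\substack{K\subset\{0,\dots,m\}\\|K|=j}}\ \prod_{i\in K}\pi_i\prod_{\substack{i,l\in K\\ i<l}}(h_i-h_l)^2 ,
$$

and $\widetilde{\mathcal D}_j$ is the same sum with $\pi_i(h_i+\beta)$ in place of $\pi_i$. Each summand is positive and contains each weight at most once. Passing to $\pi'$ therefore changes each sum by a factor $e^{O(\eta)}$. For small $c_1$, we conclude that

$$
\|\sigma_0^{(m)}\|<\tfrac32\|f\|<\|\sigma_0^{(j)}\|\qquad(0<j<m).
$$

*Step 4: repetition.* The first solve takes exactly $m$ steps. Here $z^k=u^k$ and $\lambda^k=0$, so $g_k=H(z^k-z^*)$ and $g_1=\psi(H)g_0$. The spectral weights of $g_1$ are those of $g_0$ multiplied by $q_*^2$.

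If $m\ge2$, the tolerance shrinks by the same factor $q_*$ as the residuals. If $m=1$, it shrinks no faster. By induction every solve takes $m$ steps, and

$$
\|z^N-z^*\|\ge\|g_N\|/L=q_*^N\|f\|/L .
$$

Now (4.4) gives $W=mN\ge\frac L{4096\,m}\log\frac1{L\varepsilon}$, and $m\le L^{1/4}$. ∎

**Theorem 4.** *There is an absolute $c>0$ with the following property. Let $\beta>0$ and $q\in(0,1)$, and let $\varepsilon$ be sufficiently small in terms of $L,\beta,q$. Then on some problem in $\mathcal P(L)$, every $\varepsilon$-accurate run (4.1) has*

$$
W\ge c\,L^{3/4}\log(1/\varepsilon).
$$

*Proof.* If $B\ge c_1\sqrt L$, use (3.6). Otherwise use Lemma 3 when $1-q\ge10/\sqrt L$, and Lemma 4 when $1-q<10/\sqrt L$. Proposition 1, with $\mathcal I=\{\beta\}$, transfers each bound to $\mathcal P(L)$. ∎

**Remark 3.** Multiplying $y_d,a,b,\gamma_s$ by a common positive factor rescales all iterates. Theorem 4 therefore covers every prescribed sequence $\theta_0q^k$, including the sequence $q_2^k$ of [12]. The hard problem has $\|f\|=\frac23\theta_0$, so the bound is not caused by a badly scaled first tolerance.

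## 5. Conclusions

We have studied the inexact ADMM of [12] with a zero initial guess and unpreconditioned, warm-started CG. For penalties of bounded ratio and a tolerance budget $O(\sqrt L\|f\|)$, the best worst-case work at accuracy $1/20$ is $L^{3/4}$, up to a factor $\log L$. For constant penalties and the geometric tolerances (4.1), it is $L^{3/4}\log(1/\varepsilon)$ at small $\varepsilon$, up to the same factor. In these settings, no balance of inner and outer accuracy reaches the $\sqrt L$ cost of accelerated proximal gradients.

For unrestricted stopping rules, our exponents $2/3$ and $3/4$ do not match, and the exact value remains open. The lower bounds do not cover preconditioning, Krylov recycling, other warm starts, or penalties of unbounded ratio.

## References

[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11 (1959), 1–16.

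[2] A. Beck. *First-Order Methods in Optimization.* SIAM, 2017.

[3] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[4] J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.* 55 (1992), 293–318.

[5] G. E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. *Numer. Math.* 11 (1968), 57–76.

[6] Z. Frangella, S. Zhao, T. Diamandis, B. Stellato and M. Udell. On the (linear) convergence of generalized Newton inexact ADMM. arXiv:2302.03863, 2023.

[7] P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control* 62 (2017), 532–544.

[8] R. Glowinski, Y. Song, X. Yuan and H. Yue. Application of the alternating direction method of multipliers to control constrained parabolic optimal control problems and beyond. *Ann. Appl. Math.* 38 (2022), 115–158.

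[9] P. Machart, S. Anthoine and L. Baldassarre. Optimal computational trade-off of inexact proximal methods. arXiv:1210.5034, 2012.

[10] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[11] R. Nishihara, L. Lessard, B. Recht, A. Packard and M. I. Jordan. A general analysis of the convergence of ADMM. arXiv:1502.02009, 2015.

[12] H. Song, J. Yang, Y. Yang and J. Yuan. An inexact alternating direction method of multipliers for constrained parabolic optimal distributed control problems. arXiv:2603.00769, 2026.

[13] G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
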